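# Nonconvex–Strongly-Concave Finite Sums Along a Trajectory: Almost Tight Complexity for Every Finite Irreducible Chain under Mean-Square Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy evaluation with a smooth nonlinear approximator leads to a nonconvex–strongly-concave finite sum whose components are indexed by a Markov chain. We study such problems when a component can be evaluated only while the chain visits it. Suppose the chain is finite, irreducible and known, the components are weighted by its stationary law $\pi$ and are mean-square $L$-smooth, and the dual condition number is $\kappa\ge2$. For initial gap $\Delta$ and $\epsilon\le c_0L\Delta$, we show that the optimal number of steps to reach expected squared gradient norm $\epsilon$ is
$$t_{\rm hit}+\Lambda_\kappa\frac{L\Delta}{\epsilon},\qquad \Lambda_\kappa=\max_A\ \min\big\{\kappa\,\pi(A)^{1/2},\ \kappa^{1/2}\pi(A)^{1/4}\big\}\,\mathbb E_\pi[\tau_A],$$
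up to a factor $\kappa^{o(1)}\operatorname{polylog}(t_{\rm hit})$. Here $\tau_A$ is the hitting time of the set $A$, and $t_{\rm hit}$ is the largest mean hitting time of a state. The lower bound holds for each chain separately and for arbitrary randomized algorithms. The upper bound uses two gradient evaluations per step. On the three-dimensional torus with $m$ states, $\Lambda_\kappa\asymp(m\kappa)^{2/3}$ for $\kappa\le\sqrt m$.

## 1 Introduction

With a smooth nonlinear value function, minimizing the mean squared projected Bellman error (MSPBE) is a saddle point problem. It is nonconvex in the value parameter and strongly concave in an auxiliary variable. Wai et al. [1] wrote it as a sum over $m$ transitions and gave a variance reduced primal-dual method with rate $O(m/K)$ after $K$ iterations. Their transitions come from a Markov chain, but their method resamples them, and the proof uses two independent uniform indices in every iteration.

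The complexity with free resampling is now known [2]. We ask what it becomes when the algorithm must take the components in the order in which the chain delivers them. This is the position of a learner without a replay buffer, or of a token walking over a network whose data cannot be moved.

There are two simple approaches. One waits a mixing time between samples and treats them as independent. The other waits a cover time for each exact gradient. We show that both can be polynomially suboptimal.

**Contributions.** Our results assume mean-square smoothness and a finite irreducible chain, which may be nonreversible or periodic.

- For a known chain, we give an algorithm that needs $t_{\rm hit}+\Lambda_\kappa L\Delta/\epsilon$ steps, up to a factor $\kappa^{o(1)}\operatorname{polylog}(t_{\rm hit})$ (Theorem 1).
- For $\kappa\ge2$ and small $\epsilon$, we prove this lower bound for every chain, up to a universal constant (Theorem 2).
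- We compute $\Lambda_\kappa$ on tori (Corollary 1). In dimension three it grows as $\kappa^{2/3}$ for $\kappa\le\sqrt m$, an exponent that does not occur under resampling. In dimension four the walk mixes in time of order $\sqrt m$, yet $\Lambda_\kappa$ has the same order as for independent sampling.

The main new tool is Lemma 2. It reweights a trajectory so that averages are estimated to any prescribed accuracy, in a time governed by hitting times of sets. A recursively accelerated solver then uses a different accuracy at each level of the recursion.

**Related Work.** For freely sampled finite sums, Luo et al. [3] and Zhang et al. [4] improved the dependence on $m$ and $\kappa$. Zhou [2] proved that the complexity for zero-respecting algorithms is $\tilde\Theta(m+\min\{\sqrt m\kappa,m^{3/4}\sqrt\kappa\}L\Delta/\epsilon)$. This is the closest result to ours, and our formula reduces to it for independent uniform sampling.

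For minimization along a chain, Even [5] obtained $\tilde O(t_{\rm hit}L\Delta/\epsilon)$ with individually smooth components. He also proved a lower bound of order $t_{\rm hit}\sqrt{L\Delta/\epsilon}$ when only the average is smooth. Powell and Lyu [6] replaced $t_{\rm hit}$ in the upper bound by an average hitting time. Both algorithms allow weights other than $\pi$, which we do not. Stochastic approximation with Markovian noise [7, 8] does not exploit the finite sum and has a worse dependence on $\epsilon$ for nonconvex problems.

Several of our ingredients are borrowed. The solver iterates the accelerated proximal point method [9], much as Laplacian solvers iterate preconditioning [10]. Nested gradient differences appear in [11]. Reweighting a Markov sample to speed up integration was studied for smooth integrands in [12], and hitting times of large sets are known to characterize mixing [13]. Our hard instance adapts the dual paths of [2, 4, 14] and the primal chain of [15]. It uses alternating ownership of links as in [5, 16], and dead zones with random rotations as in [17].

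## 2 Problem Formulation

Let $(X_t)$ be an irreducible chain on $\{1,\dots,m\}$, $m\ge2$, with transition matrix $P$ and stationary law $\pi$. For closed convex sets $\Theta,W$ and $x=(\theta,w)$, consider
$$\min_{\theta\in\Theta}\Phi(\theta),\qquad \Phi(\theta):=\max_{w\in W}\mathcal L(\theta,w),\qquad \mathcal L:=\sum_{i=1}^m\pi_i\mathcal L_i. \tag{1}$$

**Assumption 1.** For each $\theta\in\Theta$, the function $\mathcal L(\theta,\cdot)$ is $\mu$-strongly concave on $W$.

**Assumption 2.** For $x,x'\in\Theta\times W$, we have $\sum_i\pi_i\|\nabla\mathcal L_i(x)-\nabla\mathcal L_i(x')\|^2\le L^2\|x-x'\|^2$.

**Assumption 3.** The initial point satisfies $[\Phi(\theta^{(0)})-\inf_\Theta\Phi]+[\Phi(\theta^{(0)})-\mathcal L(x^{(0)})]\le\Delta$.

Set $\kappa=L/\mu\ge1$. The maximizer $w^*(\theta)$ is $\kappa$-Lipschitz, so $\nabla\Phi(\theta)=\nabla_\theta\mathcal L(\theta,w^*(\theta))$ is $(1+\kappa)L$-Lipschitz. We measure stationarity by
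$$\mathcal G(\theta):=L^2\big\|\theta-\mathrm{Proj}_\Theta\big(\theta-\nabla\Phi(\theta)/L\big)\big\|^2,$$
which equals $\|\nabla\Phi(\theta)\|^2$ when there is no constraint.

**Policy evaluation.** Let $i=(s,a,s')$ range over the transitions of a fixed policy, and take
$$\mathcal L_i(\theta,w)=\big(r(s,a)+\gamma V_\theta(s')-V_\theta(s)\big)\langle w,\nabla V_\theta(s)\rangle-\tfrac12\langle w,\nabla V_\theta(s)\rangle^2 .$$
Suppose $\Theta$ is compact, $V_\theta$ is $C^3$ in $\theta$, and $\mathbb E_\pi[\nabla V_\theta\nabla V_\theta^\top]\succeq\mu I$. Let $W$ be a ball containing all unconstrained maximizers. Then the assumptions hold and $2\Phi$ is the MSPBE.

**Access model.** At time $t$ the algorithm sees $X_t$. It may evaluate $\mathcal L_{X_t}$ and its gradient at up to $q$ adaptively chosen points, where $q$ is any finite number independent of the dimension. Its cost is the number of steps of the chain. Arithmetic and memory are free. Unless stated otherwise, it knows $P,L,\mu,\Delta$.

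**Notation.** For nonempty $A$, let $\tau_A=\min\{t\ge0:X_t\in A\}$. Put $t_{\rm hit}=\max_{i,j}\mathbb E_j\tau_i$ and $\ell=1+\log t_{\rm hit}$. The mean return time formula gives $m\le1/\pi_{\min}\le1+t_{\rm hit}$. With $\psi(u)=\min\{u,\sqrt u\}$ and $\delta\in(0,1]$, define
$$\Lambda_\kappa:=\max_A\psi\big(\kappa\sqrt{\pi(A)}\big)\,\mathbb E_\pi\tau_A,\qquad H(\delta):=\max_A\min\big\{1,\sqrt{\pi(A)}/\delta\big\}\,\mathbb E_\pi\tau_A.$$
Since $\psi$ is increasing and $\psi(u)/u$ is nonincreasing,
$$H(\delta)\le\Lambda_\kappa/\psi(\kappa\delta). \tag{2}$$
Inner products and norms of functions on the state space are taken with respect to $\pi$. The letter $C$ denotes universal constants.

## 3 A Primal-Dual Method That Follows the Trajectory

We rescale so that $L=1$. If $\kappa<16$, we decrease $\mu$ to $1/16$, which increases $\Lambda_\kappa$ by a factor of at most 16. The parameters are
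$$n=\Big\lceil\sqrt{\tfrac{\log\kappa}{\log\log\kappa}}\Big\rceil,\quad b=\kappa^{1/n}\ge2,\quad \eta=\frac1{40b^{3/2}},\quad N=\Big\lceil8\sqrt b\log\tfrac1\eta\Big\rceil,\quad J=\lceil\log_2(1+t_{\rm hit})\rceil.$$
Note that $\eta<1/100$.

### 3.1 Reweighting the trajectory

We want to estimate $\sum_i\pi_id_i$ to relative accuracy $\delta$, where the vector $d_i$ is available only at state $i$. Walking until every state has been seen gives the exact sum. By Matthews' bound [18], this takes at most $t_{\rm hit}(1+\log m)\le2\ell t_{\rm hit}$ expected steps. We do so when $\delta\le\sqrt{\pi_{\min}}$.

Otherwise, fix $H\ge H(\delta)$ and set
$$s=\lceil\delta^2H\ell\rceil,\qquad Q=\frac1s\sum_{t<s}P^t,\qquad B=\lceil2016H\ell\rceil,\qquad R=\lceil\log_2(8/\delta)\rceil.$$
Observe $R$ blocks of $B$ consecutive states, each preceded by the waiting time of Lemma 1(iv) below. Let $\rho_k(i)$ be the number of visits to $i$ in block $k$, divided by $B\pi_i$. The estimate is
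$$\widehat d=\sum_{k=1}^R\frac1B\sum_{t\in\text{block }k}M_{k-1}(X_t)\,d_{X_t},\qquad M_0=1,\quad M_k=M_{k-1}\cdot(1-Q\rho_k), \tag{3}$$
where products are pointwise. The first block gives an ordinary time average. Each later block corrects the slowly varying part of the error left by its predecessors. The coefficient of $d_{X_t}$ is known at time $t$, so no component has to be stored.

We write $\mathrm{Diff}(x,x',\delta)$ for this procedure applied to $d_i=\nabla\mathcal L_i(x)-\nabla\mathcal L_i(x')$.

### 3.2 The recursive solver

For $\nu\in[\mu,1]$, a *$\nu$-problem* is a function on $\Theta\times W$ that, up to an additive constant, has the form
$$F(x)=\mathcal L(x)+\|\theta\|^2-\tfrac{\nu-\mu}2\|w\|^2+\langle c,x\rangle .$$
It is $1$-strongly convex in $\theta$ and $\nu$-strongly concave in $w$, so it has a unique saddle point. Its natural norm is $\|x\|_\nu^2=\|\theta\|^2+\nu\|w\|^2$.

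A point $x_0$ and a vector $G$ specify exactly one $\nu$-problem through $\nabla F(x_0)=G$. To *estimate $\nabla F(x)$ with accuracy $\delta$*, we add to $G$ the output of $\mathrm{Diff}(x,x_0,\delta)$ and the known change in the gradient of the quadratic terms.

**Algorithm 1: $\mathrm{Solve}(\nu,x_0,G)$, for $\nu\in\{\mu,b\mu,\dots,b^n\mu=1\}$.** Let $F$ be the specified problem.

If $\nu=1$, run $\lceil72\log(1/\eta)\rceil$ projected descent-ascent steps of size $1/9$ from $x_0$, estimating gradients with accuracy $\eta^2$. Return the last iterate.

If $\nu<1$, put $a=b^{-1/2}$ and $\lambda=(b-1)\nu$, and let $v_0=w_0$ be the dual part of $x_0$. For $k=0,\dots,N$:

1. Set $y_k=(w_k+av_k)/(1+a)$ and $F_k=F-\frac\lambda2\|w-y_k\|^2$. This is a $b\nu$-problem, and $\nabla F_k(x_0)$ is known.
2. Compute $x_k'=\mathrm{Solve}(b\nu,x_0,\nabla F_k(x_0))$.
3. Let $G_k'$ estimate $\nabla F_k(x_k')$ with accuracy $\eta^2b\nu$. Compute $x_k''=\mathrm{Solve}(b\nu,x_k',G_k')$.
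4. Let $w_{k+1}$ be the dual part of $x_k''$, and set $v_{k+1}=w_k+(w_{k+1}-w_k)/a$.

Return $x_N''$.

### 3.3 The outer loop

**Algorithm 2.** Let $F^{(k)}=\mathcal L+\|\theta-\theta^{(k)}\|^2$. For $k=0,\dots,K-1$:

1. If $2^J$ divides $k$, compute $G^{(k)}=\nabla\mathcal L(x^{(k)})$ exactly. Otherwise let $2^j$ be the largest power of two dividing $k$, and set
$$G^{(k)}=G^{(k-2^j)}+\mathrm{Diff}\Big(x^{(k)},x^{(k-2^j)},\frac{\eta}{\kappa J2^j}\Big).$$
2. Set $x^{(k+1)}=\mathrm{Solve}(\mu,x^{(k)},G^{(k)})$.

Then draw $\tilde K$ uniformly from $\{0,\dots,K-1\}$. Starting at $x^{(\tilde K)}$, apply Solve to $F^{(\tilde K)}$ $n$ times in succession, each time with the exact gradient at the current point. Output the primal part $\theta^{\rm out}$.

## 4 Convergence Analysis

### 4.1 Main results

Let $\bar\kappa=\max\{\kappa,16\}$ and $\chi(\kappa)=\exp(C\sqrt{\log\bar\kappa\,\log\log\bar\kappa})$. Thus $\chi(\kappa)=\kappa^{o(1)}$ as $\kappa\to\infty$.

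**Theorem 1.** *Let $P$ be irreducible and known, let Assumptions 1–3 hold, and let $\epsilon\le L\Delta$. From any initial state, Algorithm 2 with $K=\lceil224L\Delta/\epsilon\rceil$ achieves $\mathbb E[\mathcal G(\theta^{\rm out})]\le\epsilon$. It makes at most two evaluations per step, and its expected number of steps is at most*
$$C\,t_{\rm hit}\,\ell\log\bar\kappa+\chi(\kappa)\,\ell^4\,\Lambda_\kappa\frac{L\Delta}\epsilon. \tag{4}$$

**Theorem 2.** *There are universal constants $c_0,c_1>0$ with the following property. Let $P$ be irreducible, $\kappa\ge2$ and $\epsilon\le c_0L\Delta$. Suppose a randomized algorithm achieves $\mathbb E[\mathcal G(\theta^{\rm out})]\le\epsilon$ on all unconstrained instances satisfying Assumptions 1–3, in every dimension and from every initial state. Then its worst-case expected number of steps is at least*
$$c_1\Big(t_{\rm hit}+\Lambda_\kappa\frac{L\Delta}\epsilon\Big). \tag{5}$$

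Theorem 2 allows any finite $q$. Hence additional evaluations at the current state can gain at most the factor separating (4) from (5).

**Corollary 1.** *Let $\Lambda^{\rm iid}_\kappa=\min\{\sqrt m\,\kappa,\ m^{3/4}\sqrt\kappa\}$. Every irreducible chain on $m$ states has $\Lambda_\kappa\ge\Lambda_\kappa^{\rm iid}/4$. Moreover:*

| Chain | Order of $\Lambda_\kappa$ |
|---|---|
| Independent uniform sampling | $\Lambda_\kappa^{\rm iid}$ |
| Lazy walk on a torus of fixed dimension $D\ge4$ | $\Lambda_\kappa^{\rm iid}$ |
| Lazy walk on the three-dimensional torus | $\min\{(m\kappa)^{2/3},\ m^{3/4}\sqrt\kappa\}$ |

On the three-dimensional torus, the two simple approaches from the introduction have coefficients $m^{2/3}\Lambda_\kappa^{\rm iid}$ and $m\sqrt\kappa$, up to logarithms. Both exceed $\Lambda_\kappa$ by a factor of order at least $m^{1/4}$. For $\kappa\le\sqrt m$, the hardest sets are balls of stationary mass about $\kappa^{-2}$. The condition number thus selects the spatial scale that limits the algorithm.

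**Corollary 2.** *Suppose $P$ is unknown, but $\pi$ and bounds $\bar t\ge t_{\rm hit}$ and $\bar\Lambda\ge\Lambda_\kappa$ are known. For $p\in(0,1/2)$, a preliminary walk of $\operatorname{poly}(\bar t)\log(1/p)$ expected steps suffices for the following. With probability $1-p$ over this walk, Theorem 1 holds with $\bar t,\bar\Lambda$ in place of $t_{\rm hit},\Lambda_\kappa$.*

### 4.2 Key lemmas

Let $\Pi=\mathbf 1\pi^\top$, let $Z=(I-P+\Pi)^{-1}-\Pi$ be the fundamental matrix, and let $z(i,j)=Z_{ij}/\pi_j$ be its kernel. The first lemma turns hitting times of sets into bounds on $z$.

**Lemma 1.** *Let $\delta\in(0,1]$ and $H\ge H(\delta)$. Then $H\ge1/4$, and the following hold.*

1. *If $f$ is a row or column of $z$, then $f_>:=f\mathbf 1\{f>H\}$ satisfies $\|f_>\|_1\le2\delta^2H$ and $\|f_>\|_2^2\le4\delta^2H^2\ell$.*
2. *$z(i,j)\ge-18H$ for all $i,j$.*
3. *$\mathbb E_j\tau_A\le\mathbb E_\pi\tau_A+18H$ for all $j$ and $A$.*
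4. *There is a random waiting time, independent of the chain and at most $CH\ell$, after which the law of the state is pointwise at most $(1+\frac1{10\ell})\pi$, whatever the starting state.*

We refer to these parts as (i)–(iv). The second lemma controls the estimator.

**Lemma 2.** *From any starting state, the procedure of Section 3.1 takes at most $CH\ell^2$ expected steps. For any fixed vectors $d_i$,*
$$\mathbb E\Big\|\widehat d-\sum_i\pi_id_i\Big\|^2\le\delta^2\sum_i\pi_i\|d_i\|^2. \tag{6}$$

Conditionally on the past, $\mathrm{Diff}(x,x',\delta)$ therefore has root mean square error at most $\delta\|x-x'\|$. By (2), its expected cost is at most
$$C\ell^2\Lambda_\kappa/\psi(\kappa\delta). \tag{7}$$
At level $j$ of Solve, the number of calls grows roughly as $b^{j/2}$, while (7) falls as $b^{-j/2}$. This balance gives the third lemma.

**Lemma 3.** *Under Assumptions 1–2, let $x^*$ be the saddle point of the $\nu$-problem specified by $(x_0,G)$. Then*
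$$\mathbb E\|\mathrm{Solve}(\nu,x_0,G)-x^*\|_\nu^2\le\eta^2\|x_0-x^*\|_\nu^2. \tag{8}$$
*A call with $\nu=\mu$ takes at most $\chi(\kappa)\ell^2\Lambda_\kappa$ expected steps.*

## 5 Conclusion

Under mean-square smoothness, hitting times of sets determine the complexity of (1) along any known finite irreducible chain, up to $\kappa^{o(1)}\operatorname{polylog}(t_{\rm hit})$. We do not know whether $\chi(\kappa)$ can be made polylogarithmic.

The upper bound applies to the MSPBE and to individually smooth components. The lower bound concerns the whole class defined by Assumptions 1–3. We do not claim it for these two subclasses, or for learners that store and replay transitions.

## A Proof of Lemma 1

**Lemma.** *If $H\ge H(\delta)$, then $H\ge1/4$ and (i)–(iv) hold.*

*Proof.* Summing $\mathbb P_\pi(\tau_i>t)\ge1-(t+1)\pi_i$ over $t$ gives
$$\mathbb E_\pi\tau_i\ge\frac12\Big(\frac1{\pi_i}-1\Big)\ge\frac1{4\pi_i}\qquad\text{if }\pi_i\le\tfrac12. \tag{9}$$
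Hence $H\ge H(1)\ge1/4$.

We use the identities $(I-P)Z=Z(I-P)=I-\Pi$ and $Z\Pi=\Pi Z=0$. In particular, rows and columns of $z$ have mean zero.

For $h(j)=\mathbb E_j\tau_A$, write $(I-P)h=1-g_A$. The function $g_A$ is nonnegative, vanishes off $A$, and has mean one. Applying $Z$ gives
$$\mathbb E_j\tau_A=\mathbb E_\pi\tau_A-\sum_{i\in A}\pi_ig_A(i)z(j,i). \tag{10}$$
For $A=\{i\}$, this reads $z(j,i)=\mathbb E_\pi\tau_i-\mathbb E_j\tau_i$. So $|z|\le t_{\rm hit}$.

If $f$ is a row of $z$ and $A=\{f\ge\lambda\}$ is nonempty, then (10) yields
$$\mathbb E_\pi\tau_A\ge\lambda. \tag{11}$$
Time reversal transposes $z$ and preserves $\mathbb P_\pi(X_0,\dots,X_t\notin A)$. Thus (11) also holds for columns.

(i) For $\lambda>H$, inequality (11) and the definition of $H(\delta)$ force $\pi(f\ge\lambda)\le\delta^2H^2/\lambda^2$. Integrating this tail gives $\|f_>\|_1\le2\delta^2H$ and
$$\|f_>\|_2^2\le\delta^2H^2\big(1+2\log_+(t_{\rm hit}/H)\big)\le4\delta^2H^2\ell.$$
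It follows that $\|f_-\|_1=\|f_+\|_1\le3H$.

(ii) For any nonempty $A$, the function $u=Z\mathbf 1_A/\pi(A)$ satisfies $Pu=u+1$ off $A$. Optional stopping gives
$$\mathbb E_j\tau_A=\mathbb E_j[u(X_{\tau_A})]-u(j). \tag{12}$$
Fix $i$ and take $A=\{l:z(l,i)\ge-6H\}$. Markov's inequality gives $\pi(A)\ge1/2$. So $|u|\le6H$ and $\mathbb E_j\tau_A\le12H$. Therefore
$$\mathbb E_j\tau_i\le\mathbb E_j\tau_A+\max_{l\in A}\mathbb E_l\tau_i\le\mathbb E_\pi\tau_i+18H,$$
which is (ii).

(iii) Insert (ii) into (10).

(iv) For $Q_s=s^{-1}\sum_{t<s}P^t$ we have
$$Q_s-\Pi=(Z-P^sZ)/s. \tag{13}$$
Since $\|Z\|_{\infty\to\infty}\le6H$, the choice $s=\lceil24H\rceil$ gives $\|Q_s-\Pi\|_{\infty\to\infty}\le1/2$. All entries of $Q_s^r-\Pi=(Q_s-\Pi)^r$ are then at most $2^{-r}$. Choose $r\le C\ell$ with $2^{-r}\le\pi_{\min}/(10\ell)$. The waiting time is a sum of $r$ independent uniform variables on $\{0,\dots,s-1\}$. ∎

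## B Proof of Lemma 2

**Lemma.** *The procedure of Section 3.1 takes at most $CH\ell^2$ expected steps and satisfies (6).*

*Proof.* If $\delta\le\sqrt{\pi_{\min}}$, then $H(\delta)=\max_i\mathbb E_\pi\tau_i$. Lemma 1(iii) gives $t_{\rm hit}\le19H$, so the exact computation has the stated cost.

Otherwise $R\le5\ell$, and the cost bound is immediate. By Lemma 1(iv), the joint law of the blocks has density at most $(1+\frac1{10\ell})^{5\ell}\le2$ with respect to independent stationary blocks. It therefore suffices to prove (6) with $\delta^2/2$ for such blocks. By summing over coordinates, we may take $d$ scalar.

For one stationary block, put $\xi=\rho-1$. Expand the variance and use $\sum_{u<t}(P^u-\Pi)=Z(I-P^t)$. For every function $f$, this gives
$$\mathbb E\langle\xi,f\rangle^2\le\frac2{B^2}\sum_{t=1}^B\langle f,Z(I-P^t)f\rangle. \tag{14}$$

First, we bound $(I-Q)\xi$ against a test function. Take $f=(I-Q)^*d$, with the adjoint in $L^2(\pi)$. Since $\|Z(I-P^t)\|_{2\to2}\le t$, we have $\|Z^*f\|_2\le\frac{s-1}2\|d\|_2$. Also $\|(I-P^t)f\|_2\le4\|d\|_2$. Hence
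$$\mathbb E\langle(I-Q)\xi,d\rangle^2\le\frac{4(s-1)}B\|d\|_2^2\le(\delta/8)^2\|d\|_2^2. \tag{15}$$

Second, we bound $Q\xi$ pointwise. Fix $i$ and take $f=Q(i,\cdot)/\pi$, so that $\langle\xi,f\rangle=Q\xi(i)$. Both $f$ and $P^tf$ are nonnegative with mean one. Lemma 1(ii) therefore gives $\langle f,ZP^tf\rangle\ge-18H$. Combined with (13), it also gives
$$f\le1+\frac{19H+z_>(i,\cdot)}s.$$
By Lemma 1(i) and Cauchy–Schwarz,
$$\langle f,Zf\rangle\le H+\max_j\langle z_>(j,\cdot),f\rangle\le H+2\delta^2H\Big(1+\frac{19H}s\Big)+\frac{4\delta^2H^2\ell}s\le45H.$$
Substituting into (14) yields
$$\mathbb E[Q\xi(i)^2]\le126H/B\le1/16. \tag{16}$$

We now combine the blocks. For later use, we rely only on weaker forms of these estimates: (15) with $\delta/4$ in place of $\delta/8$, and (16) with $1/4$ in place of $1/16$.

Since $M_k=-M_{k-1}\cdot Q\xi_k$, independence gives $\mathbb E[M_k(i)^2]\le4^{-k}$. Moreover,
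$$M_{k-1}\rho_k=M_{k-1}-M_k+M_{k-1}\cdot(I-Q)\xi_k.$$
As $\widehat d=\sum_k\langle M_{k-1}\rho_k,d\rangle$, telescoping gives
$$\widehat d-\langle1,d\rangle=-\langle M_R,d\rangle+\sum_{k=1}^R\big\langle(I-Q)\xi_k,\ M_{k-1}d\big\rangle.$$
The first term has root mean square at most $2^{-R}\|d\|_2\le\delta\|d\|_2/8$. By conditioning on the earlier blocks, the $k$th summand has root mean square at most $(\delta/4)2^{-(k-1)}\|d\|_2$. The total is at most $\frac58\delta\|d\|_2$, and $(5/8)^2<1/2$. ∎

## C Proof of Lemma 3

**Lemma.** *Solve satisfies (8). A call with $\nu=\mu$ takes at most $\chi(\kappa)\ell^2\Lambda_\kappa$ expected steps.*

*Proof.* Write $[\![Y]\!]=(\mathbb EY^2)^{1/2}$ and $D=\|x_0-x^*\|_\nu$.

Suppose the gradients of two $\nu$-problems differ by $c=(c_\theta,c_w)$. Adding their optimality conditions shows that their saddle points satisfy
$$\|x^*-\tilde x^*\|_\nu^2\le\|c_\theta\|^2+\|c_w\|^2/\nu\le\|c\|^2/\nu. \tag{17}$$

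We prove (8) by downward induction on $\nu$. For $\nu=1$, the saddle operator is $1$-strongly monotone and $3$-Lipschitz. An exact step therefore contracts by $\sqrt{8/9}\le17/18$. The root mean square distance $r_k$ to $x^*$ obeys
$$r_{k+1}\le\tfrac{17}{18}r_k+\tfrac{\eta^2}9(r_k+D)\le\tfrac{35}{36}r_k+\tfrac{\eta^2}9D.$$
Its final value is at most $5\eta^2D\le\eta D$.

Now let $\nu<1$, and let $x_k^*$ be the saddle point of $F_k$.

*Accuracy of one iteration.* Condition on the past and put $D_k=\|x_0-x_k^*\|_{b\nu}$. By induction, $[\![\,\|x_k'-x_k^*\|_{b\nu}]\!]\le\eta D_k$.

We have $\|x\|\le\|x\|_{b\nu}/\sqrt{b\nu}$. By Lemma 2 and (17), the error in $G_k'$ thus moves the saddle point by at most $\eta^2(1+\eta)D_k$ in root mean square. Applying the induction hypothesis to the second call gives
$$[\![\,\|x_k''-x_k^*\|_{b\nu}]\!]\le\eta^2\big(1+(1+\eta)^2\big)D_k\le3\eta^2D_k. \tag{18}$$

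*Acceleration.* The Moreau envelope
$$g(y)=\min_{w\in W}\Big\{-\min_{\theta\in\Theta}F(\theta,w)+\tfrac\lambda2\|w-y\|^2\Big\}$$
is $\lambda$-smooth and $(\lambda/b)$-strongly convex. Its minimizer is the dual part $w^*$ of $x^*$. The dual part of $x_k^*$ is $y_k-\nabla g(y_k)/\lambda$. With exact subproblem solutions, Algorithm 1 is therefore Nesterov's method on $g$.

The standard potential inequality for that method [19] states that, from any pair $(w,v)$, one exact step multiplies $g(w)-g(w^*)+\frac\lambda{2b}\|v-w^*\|^2$ by at most $1-a$. We use the rescaled potential
$$E_k^2=\tfrac{2b}{b-1}\big(g(w_k)-g(w^*)\big)+\nu\|v_k-w^*\|^2.$$
Smoothness gives $E_0\le\sqrt{2b}\,D$. Strong convexity gives $\sqrt\nu\|w_k-w^*\|\le E_k$, and hence $\sqrt\nu\|y_k-w^*\|\le E_k$.

The $b\nu$-problem $F-\frac\lambda2\|w-w^*\|^2$ has saddle point $x^*$. Comparing it with $F_k$ through (17) gives
$$\|x_k^*-x^*\|_{b\nu}\le\sqrt b\,E_k,\qquad D_k\le\sqrt b\,(D+E_k). \tag{19}$$

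The function $\sqrt{g-g(w^*)}$ is $\sqrt{\lambda/2}$-Lipschitz. An error $e$ in $w_{k+1}$ causes the error $\sqrt b\,e$ in $v_{k+1}$, so it changes $E_{k+1}$ by at most $\sqrt{2b\nu}\|e\|$. By (18) and (19),
$$[\![E_{k+1}]\!]\le(1-\tfrac a2)[\![E_k]\!]+5\eta^2\sqrt b\,(D+[\![E_k]\!])\le(1-\tfrac a4)[\![E_k]\!]+5\eta^2\sqrt b\,D.$$
Since $e^{-aN/4}\le\eta^2$, we obtain $[\![E_N]\!]\le21\eta^2bD\le D$. Using (18) and (19) once more,
$$[\![\,\|x_N''-x^*\|_\nu]\!]\le6\eta^2\sqrt b\,D+21\eta^2b^{3/2}D\le\eta D.$$
This proves (8).

*Cost.* At level $\nu=b^j\mu$, Solve is called $(2N+2)^j\le(C\sqrt b\log b)^j$ times. The number of calls to Diff with accuracy $\eta^2b^j\mu$ is at most $C\log b$ times this. Since $\psi(\eta^2b^j)\ge\eta^2b^{j/2}$, estimate (7) bounds the total by
$$\ell^2\Lambda_\kappa\,\eta^{-2}\sum_{j=1}^n(C\log b)^{j+1}.$$
Both $\log b$ and $n\log(C\log b)$ are $O(\sqrt{\log\kappa\log\log\kappa})$, which proves the claim. ∎

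## D Proof of Theorem 1

**Theorem.** *Under Assumptions 1–3, Algorithm 2 achieves $\mathbb E[\mathcal G(\theta^{\rm out})]\le224L\Delta/K$. For $K=\lceil224L\Delta/\epsilon\rceil$ and $\epsilon\le L\Delta$, its expected cost is at most (4).*

*Proof.* Recall that $L=1$. Let $\hat x^{(k)}=(\hat\theta^{(k)},\hat w^{(k)})$ be the saddle point of $F^{(k)}$. Put $e^{(k)}=G^{(k)}-\nabla\mathcal L(x^{(k)})$ and
$$d_k=\|x^{(k)}-\hat x^{(k)}\|_\mu,\qquad a_k=\|x^{(k+1)}-\hat x^{(k)}\|_\mu,\qquad g_k=\|\theta^{(k)}-\hat\theta^{(k)}\|.$$
Let $S_d,S_a,S_g$ be the sums over $k<K$ of their second moments.

By (17), the problem passed to Solve has its saddle point within $\sqrt\kappa\|e^{(k)}\|$ of $\hat x^{(k)}$. Lemma 3 then gives
$$\mathbb Ea_k^2\le2\eta^2\mathbb Ed_k^2+3\kappa\,\mathbb E\|e^{(k)}\|^2.$$
Summing and applying Lemma 4 below yields $S_a\le2\eta^2S_d+6\eta^2(S_a+S_d)$. Hence
$$S_a\le9\eta^2S_d. \tag{20}$$

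Next, let $\Psi(u)=\min_{\theta\in\Theta}\{\Phi(\theta)+\|\theta-u\|^2\}$. At $u=\theta^{(k)}$ the minimizer is $\hat\theta^{(k)}$, so
$$\Psi(\theta^{(k+1)})\le\Phi(\hat\theta^{(k)})+a_k^2=\Psi(\theta^{(k)})-g_k^2+a_k^2.$$
Telescoping gives $S_g\le\Delta+S_a$.

By (17), $\|\hat x^{(k+1)}-\hat x^{(k)}\|_\mu\le2\|\theta^{(k+1)}-\theta^{(k)}\|$. Therefore $d_{k+1}\le3a_k+2g_k$, and
$$S_d\le d_0^2+18S_a+8S_g\le d_0^2+8\Delta+26S_a. \tag{21}$$

To bound $d_0$, observe that
$$\Phi(\theta^{(0)})\ge\mathcal L(\theta^{(0)},\hat w^{(0)})\ge F^{(0)}(\hat x^{(0)})\ge\inf\Phi+g_0^2.$$
Thus both $g_0^2$ and $\frac\mu2\|\hat w^{(0)}-w^*(\theta^{(0)})\|^2$ are at most $\Phi(\theta^{(0)})-\inf\Phi$. Also $\frac\mu2\|w^{(0)}-w^*(\theta^{(0)})\|^2\le\Phi(\theta^{(0)})-\mathcal L(x^{(0)})$. Assumption 3 gives $d_0^2\le5\Delta$. Combining this with (20) and (21) yields $S_d\le14\Delta$.

Since $\eta^n\le1/\kappa$, the last $n$ calls bring $\theta^{\rm out}$ within $d_{\tilde K}/\kappa$ of $\hat\theta^{(\tilde K)}$ in conditional root mean square. Optimality of $\hat\theta^{(k)}$ gives $\sqrt{\mathcal G(\hat\theta^{(k)})}\le2g_k\le2d_k$. The function $\sqrt{\mathcal G}$ is Lipschitz with constant $3+\kappa\le2\kappa$. Hence
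$$\mathbb E[\mathcal G(\theta^{\rm out})]\le16\,\mathbb Ed_{\tilde K}^2\le224\Delta/K.$$

It remains to count the steps.

- There are at most $1+K/2^J+n$ exact gradients. Together they cost at most $C\ell(t_{\rm hit}\log\kappa+K)$.
- For each $j<J$, the outer loop calls Diff at most $K/2^j$ times. By (7), each call costs at most $C\ell^2\Lambda_\kappa J2^j/\eta$. The total is at most $CK\ell^4\Lambda_\kappa/\eta$.
- The $K+n$ calls to Solve cost at most $(K+n)\chi(\kappa)\ell^2\Lambda_\kappa$.

Since $\Lambda_\kappa\ge H(1)\ge1/4$, enlarging the constant in $\chi$ gives (4). ∎

### D.1 Auxiliary Lemma

**Lemma 4.** *Under Assumption 2,* $\ \kappa\sum_{k<K}\mathbb E\|e^{(k)}\|^2\le\eta^2\sum_{k<K}\mathbb E\|x^{(k+1)}-x^{(k)}\|_\mu^2$.

*Proof.* Let $\varepsilon_h$ be the error of the outer call to Diff at iteration $h$. Let $2^j$ be the largest power of two dividing $h$. By Lemma 2 and Cauchy–Schwarz,
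$$2^j\,\mathbb E\|\varepsilon_h\|^2\le\frac{\eta^2}{\kappa^2J^2}\sum_{t=h-2^j}^{h-1}\mathbb E\|x^{(t+1)}-x^{(t)}\|^2.$$
Each $e^{(k)}$ is a sum of at most $J$ such errors, and $\varepsilon_h$ occurs only when $h\le k<h+2^j$. For each of the $J$ values of $j$, the intervals $[h-2^j,h)$ are disjoint. Therefore
$$\sum_{k<K}\mathbb E\|e^{(k)}\|^2\le\frac{\eta^2}{\kappa^2}\sum_{t<K}\mathbb E\|x^{(t+1)}-x^{(t)}\|^2.$$
The claim follows from $\|x\|^2\le\kappa\|x\|_\mu^2$. ∎

### D.2 Proof of Corollary 2

Use $\bar t$ in place of $t_{\rm hit}$, and take $H=\min\{\bar t,\bar\Lambda/\psi(\kappa\delta)\}\ge H(\delta)$. Then $P$ enters the algorithm only through $Q$.

Let $\widehat Q$ be formed from a stochastic matrix $\widehat P$. Since $\|\xi\|_\infty\le1/\pi_{\min}$,
$$\|(\widehat Q-Q)\xi\|_\infty\le s\,\|\widehat P-P\|_{\infty\to\infty}/\pi_{\min}.$$
We have $s\le\bar t\ell+1$ and $\delta>\sqrt{\pi_{\min}}\ge(1+\bar t)^{-1/2}$. So an error $\|\widehat P-P\|_{\infty\to\infty}\le1/\operatorname{poly}(\bar t)$ makes the right side at most $\delta/8$. The weaker forms of (15) and (16) then hold for $\widehat Q$, and Lemma 2 follows as before.

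Successive transitions out of a state are independent. By Hoeffding's inequality, $\operatorname{poly}(\bar t)\log(1/p)$ covers of the state space give such a $\widehat P$ with probability $1-p$. ∎

## E Proof of Theorem 2

**Theorem.** *For every irreducible $P$, $\kappa\ge2$ and $\epsilon\le c_0L\Delta$, any algorithm that achieves $\mathbb E[\mathcal G]\le\epsilon$ on all unconstrained instances satisfying Assumptions 1–3 has worst-case expected cost at least (5).*

*Proof.* Let $\mathsf N$ denote this cost. All instances below start at $x^{(0)}=0$.

### E.1 The hitting time term

Choose $i,j$ with $\mathbb E_j\tau_i=t_{\rm hit}$, and start the chain at $j$. Consider the two scalar instances
$$\mathcal L_l=\tfrac L2\theta^2-\tfrac\mu2w^2\pm\mathbf 1\{l=i\}\sqrt{2L\Delta}\,\theta/\pi_i.$$
They satisfy the assumptions and are indistinguishable before time $\tau_i$. At every $\theta$, their values of $\mathcal G$ average to at least $2L\Delta$. So the algorithm stops before $\tau_i$ with probability at most $\epsilon/(2L\Delta)\le1/8$.

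The Markov property gives $\mathbb E_j\tau_i^2\le2t_{\rm hit}^2$. By Cauchy–Schwarz,
$$\mathsf N\ge t_{\rm hit}-\sqrt{2t_{\rm hit}^2/8}=t_{\rm hit}/2. \tag{22}$$

### E.2 Two sets that alternate slowly

Let $A$ attain $\Lambda_\kappa$, and put $p=\pi(A)$ and $H=\mathbb E_\pi\tau_A$. By (2), $H\ge H(\sqrt p)$. Lemma 1(iii) then gives $\mathbb E_j\tau_A\le19H$ for all $j$. Consequently the set $A'=\{j:\mathbb E_j\tau_A\ge H/2\}$, which is disjoint from $A$, has $\pi(A')\ge1/38$.

Define a counter by $n_{-1}=0$. It increases by one at time $t$ if $n_{t-1}$ is even and $X_t\in A$, or if $n_{t-1}$ is odd and $X_t\in A'$.

Whenever the counter reaches a positive even value, the wait for the next increase has conditional mean at least $H/2$. The waits that begin by time $t$ are disjoint, and all of them end by the first visit to $A$ from time $t$ on. Their expected number is thus at most $2(t+19H)/H$. Hence
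$$\mathbb E[n_t]\le4t/H+77. \tag{23}$$

### E.3 The base function

We use the following result of [15, Lemmas 2–3]. For $y\in\mathbb R^{T+1}$, let
$$F(y)=\tfrac12(y_1-1)^2+\tfrac12\sum_{t=1}^T(y_t-y_{t+1})^2+\sum_{t=1}^T\Upsilon(y_t),\qquad\Upsilon(u)=120\int_1^u\frac{s^2(s-1)}{1+s^2}\,ds.$$
Then $F\ge0$, $F(0)\le10T+\frac12$, and $\|\nabla F(y)\|>1/4$ whenever $y_T=y_{T+1}=0$. Directly from the formula, $\Upsilon'(0)=0$, and both $\Upsilon''$ and $\Upsilon'(u)-120u$ are bounded.

For a small universal constant $c\le1/4$, set
$$h=cL\sqrt p,\qquad\varkappa=h/\mu,\qquad N=\max\{2,\lfloor\sqrt\varkappa\rfloor\},\qquad k=c\mu N,\qquad\sigma=\sqrt{\kappa/N}\ge1.$$
These symbols are local to this appendix. For $v\in\mathbb R^N$, define
$$S(y,y',v)=\tfrac k2(v_1-\sigma y)^2+\tfrac k2(v_N+\sigma y')^2+\tfrac h2\sum_{j<N}(v_j-v_{j+1})^2.$$
We call the last $N-1$ terms *edges*.

Let $M$ be the inverse of the Hessian of $S+\frac{5\mu}8\|v\|^2$ with respect to $v$. Then
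$$\min_v\big\{S+\tfrac{5\mu}8\|v\|^2\big\}=\tfrac\alpha2(y^2+y'^2)+\beta yy',\qquad\beta=k^2\sigma^2M_{1N}.$$
This form is nonnegative and at most its value at $v=0$. Therefore $|\beta|\le\alpha\le k\sigma^2=cL$.

To bound $\beta$ below, let $u=Me_1$. It is nonnegative, because $M^{-1}$ is strictly diagonally dominant with nonpositive off-diagonal entries. Summing the equations $M^{-1}u=e_1$ with index greater than $j$ gives
$$h(u_j-u_{j+1})=\tfrac{5\mu}4\sum_{l>j}u_l+ku_N.$$
So $u$ is nonincreasing, and $u_j\le(1+2N/\varkappa)u_{j+1}$. Summing all the equations gives $1\le2\mu Nu_1$. Treating $\varkappa<4$ and $\varkappa\ge4$ separately, we obtain
$$\beta\ge\frac{c^2L}2\Big(1+\frac{2N}\varkappa\Big)^{-(N-1)}\ge\frac{c^2L}{16}\min\{1,\varkappa\},\qquad(N-1)\min\{1,\varkappa\}\ge\frac c3\psi(\kappa\sqrt p). \tag{24}$$

Let $U\in\mathbb R^{d\times(T+1)}$ and $V\in\mathbb R^{d\times TN}$ have orthonormal columns. Write $y=U^\top\theta$ and $(v^1,\dots,v^T)=V^\top w$. Define
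$$\mathcal L^\circ(\theta,w)=\tfrac\beta2\|\theta\|^2-\tfrac{5\mu}8\|w\|^2-\beta y_1+\sum_{t=1}^{T+1}\phi_t(y_t)-\sum_{t=1}^TS(y_t,y_{t+1},v^t).$$
Maximizing over $w$ produces the cross terms $-\beta y_ty_{t+1}$, which are those of $\beta F$. We can therefore choose the univariate functions $\phi_t$ so that
$$\Phi^\circ(\theta):=\max_w\mathcal L^\circ(\theta,w)=\beta F(y)+\tfrac\beta2\|\theta-Uy\|^2.$$
Each $\phi_t$ is the sum of a constant, a multiple of $y_t^2$, and $\beta\Upsilon$ if $t\le T$. Thus $\phi_t'(0)=0$ and $|\phi_t''|\le CcL$.

### E.4 Dead zones and components

Each $\phi_t$ and each square in $S$ contributes a *term* $\phi(\langle a,x\rangle)$ to $\mathcal L^\circ$, with $\phi'(0)=0$ and $\phi''$ bounded. Put $\varrho(x)=\sqrt{1+\|x\|^2}$. For small $\zeta>0$, replace every term by
$$\phi\Big(\operatorname{sgn}\langle a,x\rangle\,\big(|\langle a,x\rangle|-\zeta\varrho(x)\big)_+\Big).$$
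Call the resulting function $\mathcal L$.

Order the coordinates along the path $y_1,v^1_1,\dots,v^1_N,y_2,\dots,y_{T+1}$, and number the edges consecutively along it. In $\mathcal L_i$, multiply the odd edges by $\mathbf 1_A(i)/\pi(A)$ and the even edges by $\mathbf 1_{A'}(i)/\pi(A')$. Leave everything else unchanged. Then $\sum_i\pi_i\mathcal L_i=\mathcal L$.

In this subsection, constants in $O(\cdot)$ may depend on $P,L,\mu,T$, but not on $\zeta,d,U,V$ or $x$.

A modified term has a continuous gradient and is constant on its *dead zone* $\{|\langle a,x\rangle|<\zeta\varrho(x)\}$. Outside the dead zone, its Hessian is $\phi''(\cdot)aa^\top+O(\zeta)$. This uses $\|\nabla\varrho\|\le1$, $\|\nabla^2\varrho\|\le1/\varrho$ and $|\phi'(\cdot)|=O(\varrho)$.

All terms whose direction $a$ involves $w$ have $\phi''\le0$. So Assumption 1 holds for small $\zeta$.

Each coordinate lies in at most three terms. The non-edge terms have $|\phi''|\|a\|^2\le CcL$. If $L_i$ is the Lipschitz constant of $\nabla\mathcal L_i$, then $\kappa\ge2$ gives
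$$\Big(\sum_i\pi_iL_i^2\Big)^{1/2}\le\tfrac58L+CcL+4h\big(p^{-1/2}+\sqrt{38}\big)+O(\zeta)\le L$$
for small $c$ and $\zeta$. This is Assumption 2.

Next, $|\mathcal L-\mathcal L^\circ|=O(\zeta\varrho^2)$ and $\|\nabla\mathcal L-\nabla\mathcal L^\circ\|=O(\zeta\varrho)$. By strong concavity, the two maximizers have norm $O(1+\|\theta\|)$ and differ by $O(\zeta)(1+\|\theta\|)$.

The function $\Phi^\circ\ge0$ is a positive definite quadratic plus a Lipschitz function. Hence $1+\|\theta\|^2=O(1+\Phi^\circ)$ and $1+\|\theta\|=O(1+\|\nabla\Phi^\circ\|)$. It follows that
$$|\Phi-\Phi^\circ|=O(\zeta)(1+\Phi^\circ),\qquad\|\nabla\Phi-\nabla\Phi^\circ\|=O(\zeta)(1+\|\nabla\Phi^\circ\|).$$
If $|y_T|,|y_{T+1}|\le\zeta\varrho(\theta,0)$, then setting these two coordinates to zero also changes $\nabla\Phi^\circ$ by $O(\zeta)(1+\|\nabla\Phi^\circ\|)$. We can thus fix $\zeta$, independently of $d,U,V$, so that
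$$\Phi(0)-\inf\Phi\le12\beta T,\qquad|y_T|,|y_{T+1}|\le\zeta\varrho(\theta,0)\ \Longrightarrow\ \|\nabla\Phi(\theta)\|\ge\beta/10. \tag{25}$$
Also $\nabla_w\mathcal L(0)=0$, so the initial dual gap is zero.

Finally, replace $\mathcal L_i(x)$ by $\lambda^2\mathcal L_i(x/\lambda)$, where
$$\lambda=\frac{30\sqrt\epsilon}\beta,\qquad T=\Big\lfloor\frac{\beta\Delta}{10800\,\epsilon}\Big\rfloor.$$
Assumptions 1–3 now hold, and the gradient bound in (25) becomes $\mathcal G\ge9\epsilon$. We keep the unscaled coordinates below.

### E.5 Completing the proof

Suppose first that $T<617$. For small $c_0$, (24) forces $\varkappa<1$. Then
$$\Lambda_\kappa L\Delta/\epsilon\le H\varkappa L\Delta/(c\epsilon)\le CH\le Ct_{\rm hit},$$
and (22) proves the theorem.

Now let $T\ge617$ and $n^*=(T-1)(N-1)$. Suppose, for a contradiction, that $\mathsf N\le n^*H/128$. Put $t_0=\lfloor n^*H/32\rfloor$. By Markov's inequality, the algorithm stops by time $t_0$ with probability at least $3/4$. By (23), $n_{t_0}<n^*$ with probability at least $3/4$.

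Draw $U,V$ independently and uniformly. At time $t$, call a coordinate *hidden* if it lies after edge $n_t+1$ on the path. That edge is the only term joining a hidden coordinate to one that is not hidden. Since $A\cap A'=\emptyset$, it has coefficient zero in $\mathcal L_{X_t}$.

Fix the trajectory and the algorithm's random seed. Run the algorithm against a surrogate oracle which, at time $t$, replaces each term involving a hidden coordinate by the constant $\phi(0)$. Treat the output as one more query $(\theta^{\rm out},0)$.

In this run, a query $x$ at time $t$ depends only on the columns of $U,V$ that are not hidden. Given these, each hidden column is uniform on the unit sphere of a subspace of dimension at least $d-TN-1$. By Chebyshev's inequality, the corresponding coordinate of $x$ has absolute value at least $\zeta\varrho(x)/(1+\sigma)$ with probability at most
$$\frac{(1+\sigma)^2}{\zeta^2(d-TN-1)}.$$
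There are at most $q(t_0+1)+1$ queries up to time $t_0$. For large $d$, a union bound shows that none of these events occurs, with probability at least $3/4$.

In that case, every query lies inside the dead zone of every term whose coordinates are all hidden. By induction on the queries, the true and surrogate runs coincide up to time $t_0$.

With probability at least $1/4$, the runs coincide, the algorithm stops by time $t_0$, and $n_{t_0}<n^*$. Then $y_T$ and $y_{T+1}$ are hidden at the output, so (25) gives $\mathcal G(\theta^{\rm out})\ge9\epsilon$. For some fixed $U,V$ we therefore have $\mathbb E[\mathcal G(\theta^{\rm out})]>\epsilon$, a contradiction.

Thus $\mathsf N>n^*H/128$. By (24), this is at least a universal constant times $\Lambda_\kappa L\Delta/\epsilon$. Together with (22), this proves (5). ∎

## F Proof of Corollary 1

*Proof.* The function $p\mapsto\psi(\kappa\sqrt p)/p$ is decreasing and equals $\Lambda_\kappa^{\rm iid}$ at $p=1/m$. Applying (9) to a state of least mass gives $\Lambda_\kappa\ge\Lambda_\kappa^{\rm iid}/4$. For independent uniform sampling, $\mathbb E_\pi\tau_A=1/\pi(A)-1$, which gives the matching upper bound.

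On a torus of fixed dimension $D\ge3$ with $m$ states, we use the standard Green function estimates. They state that $z(i,j)\lesssim m(1+|i-j|)^{2-D}$ for all $i,j$, and that the reverse inequality holds when $|i-j|$ is at most a small multiple of $m^{1/D}$.

Average (12) over $j\sim\pi$. For $\pi(A)=p$, this gives
$$\mathbb E_\pi\tau_A\le\max_j\frac1{|A|}\sum_{i\in A}z(j,i)\lesssim m^{2/D}p^{2/D-1}.$$
By (11), balls attain this order for $p$ between $1/m$ and a small constant. Hence
$$\Lambda_\kappa\asymp\max_{1/m\le p\le1}\psi(\kappa\sqrt p)\,m^{2/D}p^{2/D-1}.$$
For $D\ge4$, the maximum is at $p=1/m$. For $D=3$, the expression increases as $p^{1/6}$ below $\kappa^{-2}$ and decreases as $p^{-1/12}$ above it. The maximum is then at $p=\max\{\kappa^{-2},1/m\}$, which gives the stated value. ∎
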